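# Optimal Approximation with Linearly Many Queries for Non-Monotone DR-submodular Maximization under Size Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of a non-negative, non-monotone DR-submodular function on $\{0,\dots,B\}^n$ under a size budget $k$. Let $\alpha^*$ be the best ratio that subexponentially many value queries can guarantee; it lies between $0.4641$ and $0.4705$. For every fixed $\epsilon>0$ we attain $\alpha^*-\epsilon$ with $O(n)$ queries, whatever $k$ and $B$ are. The algorithm is deterministic once $B$ exceeds a constant depending only on $\epsilon$. For smaller $B$, including set functions, it is randomized. The best earlier ratio needed about $n^5$ queries already for set functions. Our constants grow enormously with $1/\epsilon$, so the result is theoretical.

**Keywords:** Approximation algorithm · DR-submodular · Integer lattice · Size constraint · Query complexity

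## 1 Introduction

In budget allocation and influence problems, one decides how many units to give each element of a ground set $E$ of size $n$. Diminishing returns are modelled by *DR-submodularity*:
$$f(x+\mathbf 1_e)-f(x)\ \ge\ f(y+\mathbf 1_e)-f(y)\qquad\text{for } x\le y .$$

**Definition 1 (DrSMC).** Given integers $1\le B\le k\le nB$ and a value oracle for a DR-submodular $f:\{0,\dots,B\}^E\to\mathbb R_+$, maximize $f(x)$ subject to $\|x\|_1\le k$. The optimum value is denoted by $\mathsf{opt}$.

Tran and Pham [1] presented a deterministic $(1/4-\epsilon)$-approximation with $O_\epsilon(n\log k)$ queries for $B=k$. We keep $B$ general, because $f$ need not have a non-negative DR-submodular extension to a larger box. They asked whether the query cost can be lowered, and whether deterministic algorithms can keep up with randomized ones.

The achievable ratios have since risen sharply. Chen et al. [2] identified the optimal ratio $\chi\ge 2\sqrt3-3$ under a matroid constraint. For set functions under a size constraint, they reach $\chi-\epsilon$ with $O_\epsilon(n^5\log^2 n)$ queries, or deterministically with $n^{O_\epsilon(1)}$ queries. The questions of [1] therefore become: **(1)** Do linearly many queries suffice for the optimal ratio? **(2)** Do they suffice without randomness?

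**Our Contributions and Techniques.**

- We answer (1) positively for every $B$. The algorithm OptDrSub attains $\alpha^*-\epsilon$ with $O_\epsilon(n)$ queries (Theorem 2). Here $\alpha^*\ge\chi$, and no algorithm with $2^{o(n)}$ queries beats $\alpha^*$ (Proposition 1).
- We answer (2) positively for all $B\ge B_0(\epsilon)$. The remaining values of $B$ give set problems on $O_\epsilon(n)$ elements. For them, (2) stays open.

| Reference | Box | Ratio | Queries | Type |
|---|---|---|---|---|
| Tran–Pham [1] | $B=k$ | $1/4-\epsilon$ | $O_\epsilon(n\log k)$ | Deterministic |
| [6] with reduction [5] | any | $1/4-\epsilon$ | $O_\epsilon(n\log k)$ | Randomized |
| Chen et al. [2] | $B=1$ | $\chi-\epsilon$ | $O_\epsilon(n^5\log^2n)$ | Randomized |
| [2] with reduction [5] | any | $\chi-\epsilon$ | $(n\log k)^{O_\epsilon(1)}$ | Deterministic |
| OptDrSub | any | $\alpha^*-\epsilon$ | $O_\epsilon(n)$ | Randomized |
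| OptDrSub | $B\ge B_0(\epsilon)$ | $\alpha^*-\epsilon$ | $O_\epsilon(n)$ | Deterministic |

The analysis shows that a failed run would yield an instance harder than the hardest one. The algorithm keeps a *kernel* of $O_\epsilon(k/B)$ elements. Inside the kernel, it adjusts a fractional forecast of the optimum until no gradient that it tests can tell the two apart. Outside, a local search finds units that are at least as attractive as those of the optimum.

Two new tools connect these parts. The first is a sieve with linearly many queries, which isolates the elements that can significantly decrease the objective (Theorem 1). The second converts a one-sided comparison outside the kernel into exact indistinguishability (Lemma 3).

**Organization.** Section 2 discusses earlier work. Section 3 defines $\alpha^*$ and proves the basic lemmas. Section 4 presents and analyzes the algorithms, and Section 5 concludes. Given the size of the constants, we report no experiments.

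## 2 Related Works

**Monotone DR-submodular functions.** Soma and Yoshida [7] obtained $1-1/e-\epsilon$ on the lattice with nearly linear query cost. For set functions, Li et al. [8] obtained this ratio deterministically with $O_\epsilon(n)$ queries. They also showed that any constant ratio needs $\Omega(n/\log n)$ queries.

**Non-monotone DR-submodular functions.** Ene and Nguyen [5] reduce DrSMC to a knapsack problem on $O(n\log k)$ elements, for which linear-query algorithms appear in [6, 21]. For $B=1$, randomized algorithms give $1/e-\epsilon$ with $O_\epsilon(n)$ queries [9] and $0.385$ with $O(n+k^2)$ queries [10]. Aggarwal and Du [3] reached $2\sqrt3-3$ in polynomial time, and Aggarwal and Lu [4] proved hardness above $\beta_*\approx0.47044$. The derandomization in [2] builds on the polynomial-size sample spaces of [11].

**Ideas taken from earlier work.** The closest work is [2]. From it we take the balance condition, its link to linear comparisons with the optimum, and the separate treatment of large and small coordinates. Definition 2 and Proposition 1 adapt its lower bound to a single budget. The other borrowed ideas are these:

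- The cutoff in Lemma 2 follows Vondrák [13]. Hiding part of the optimum in a much larger class appears in [14].
- Arguments with disjoint solutions are standard (see Lemma 1 of [1]), and growing a pool of elements is an idea of [15].
- The forecast update is that of multicalibration [16].
- We use non-oblivious local search [17], threshold greedy [18], and a load iteration in the style of [19].

## 3 Preliminaries

Throughout, $1/\epsilon$ is a large integer, $\|v\|$ is the $\ell_1$ norm, and $g(x\mid y)=g(x+y)-g(y)$. Constants in $O_\epsilon(\cdot)$ depend only on $\epsilon$. Viewing an integer vector as a set of units turns $f$ into a submodular set function.

A function $g$ on a real box is *DR* if $g(d\mid v)$ is non-increasing in $v$ for every $d\ge0$. For $C^2$ functions this means that all second partial derivatives are non-positive.

Let $F(v)$ be the expected value of $f$ after independent unbiased rounding of the coordinates of $v\in[0,B]^E$ to neighbouring integers. Its right derivatives $\partial_eF$ are expected unit marginals, so they are non-increasing in $v$. Hence $F$ is DR, and it is concave along non-negative directions.

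**Lemma 1.**

(a) If $(1-\delta)u\le v\le u$, or $u\le v\le u+\delta(B\mathbf 1-u)$, then $F(v)\ge(1-\delta)F(u)$. Hence $(1-\delta)u\le v\le(1-\delta)u+\delta B\mathbf 1$ implies $F(v)\ge(1-2\delta)F(u)$.

(b) $F(v)\le(1+\|v\|/k)\,\mathsf{opt}$.

(c) An integer vector $v$ with $\|v\|>k$ can be *trimmed*, with $\|v\|+1$ queries, to a feasible vector of value at least $f(v)k/\|v\|$.

(d) The units of a feasible $o$ carry weights $\nu\ge0$, of total at most $\mathsf{opt}$, such that deleting any set $P$ of units lowers $f(o)$ by at most $\nu(P)$.

*Proof.* In (a), the point $u+(v-u)/\delta$ lies in the box, and $F$ is concave and non-negative on the segment from $u$ to it. For the last claim, pass through $u\wedge v$. Part (b) follows from subadditivity.

For (c) and (d), order the units and record their successive marginals. By submodularity, any subset is worth at least $f(0)$ plus its recorded marginals, and deleting a subset loses at most its recorded marginals. For (c), keep the $k$ largest. For (d), let $\nu$ be their positive parts. ∎

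### 3.1 The Optimal Ratio

Fix a rational $p\in(0,1)^m$. For $w=(a,b)\in[0,1]^m\times[0,1]^m$ put
$$z_j=p_ja_j+(1-p_j)b_j,\qquad \Pi(w)=(z,z),\qquad \bar z=\tfrac1m\textstyle\sum_jz_j .$$
The *diagonal* is the set where $a=b$.

**Definition 2.** A *gadget* consists of $p$, a positive rational vector $\mu$, and a continuous non-negative DR function $\Psi(a,b)$ such that $\Psi(\mathbf 1,\mathbf 0)>0$ and $\Psi=\Psi\circ\Pi$ near the diagonal. Set
$$\alpha^*=\inf_{\text{gadgets}}\ \frac{\max\{\Psi(z,z):\mu\cdot z\le\mu\cdot p\}}{\Psi(\mathbf 1,\mathbf 0)} .$$

**Proposition 1.** For any $B=B(n)$, no randomized algorithm with $2^{o(n)}$ queries has expected ratio $\alpha^*+\epsilon$ for all $k$.

*Proof.* Take a gadget of ratio below $\alpha^*+\epsilon/2$. Split $E$ into classes of sizes $n_j$ proportional to $\mu_j$, with $p_jn_j$ integral. Hide a uniformly random subset of size $p_jn_j$ in each class, and let $k=B\sum_jp_jn_j$. Put $f(x)=\Psi(a,b)$, where $a_j$ and $b_j$ are the means of $x/B$ over the hidden and the other elements of class $j$. Then $f$ is DR-submodular and $\mathsf{opt}\ge\Psi(\mathbf 1,\mathbf 0)$.

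Run the algorithm on $\Psi\circ\Pi$, which does not depend on the hidden sets. By Hoeffding's inequality, each query and the output lie in the region where $\Psi=\Psi\circ\Pi$ with probability $1-e^{-\Omega(n)}$. So with probability $1-o(1)$ the run on $f$ is identical. Its output is then worth $\Psi(z,z)$ for some $z$ with $\mu\cdot z\le\mu\cdot p$. Since $\Psi$ is bounded, the other runs contribute $o(1)$. ∎

Call $\Phi$ *$\eta$-balanced* if $|(1-p_j)\partial_{a_j}\Phi-p_j\partial_{b_j}\Phi|\le\eta$ on the diagonal for all $j$.

**Lemma 2.** Given $\epsilon,m,p$ and a bound on second derivatives, there is $\eta>0$ such that every non-negative $\eta$-balanced $C^2$ DR function $\Phi$ obeying that bound satisfies, for all positive rational $\mu$,
$$\alpha^*\Phi(\mathbf 1,\mathbf 0)\le\max\{\Phi(z,z):\mu\cdot z\le\mu\cdot p\}+\epsilon .$$

*Proof.* Constants here are independent of $\eta$. Let $R=\Phi-\Phi\circ\Pi$ and $r=\|a-b\|_2$. On the diagonal, $R$ vanishes and its partial derivatives are at most $\eta$ in absolute value. So $R=O(r^2)$ and $\nabla R=O(r)$ for $r\ge\eta$.

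Fix a smooth $\lambda_1:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\lambda=\lambda_1(\log r/\log\eta)$ and
$$\Psi=(1-\lambda)\,\Phi\circ\Pi+\lambda\Phi+\epsilon\bar z(1-\bar z).$$
Then $\lambda=0$ for $r\le\eta$ and $\lambda=1$ for $r\ge1$. Its derivatives of order $i\in\{1,2\}$ are $O(r^{-i}/\log(1/\eta))$.

Both $\Phi$ and $\Phi\circ\Pi$ are DR. The terms of the Hessian that involve derivatives of $\lambda$ are $O(1/\log(1/\eta))$. For small $\eta$, the strictly negative second derivatives of the last summand absorb them. So $\Psi$ defines a gadget, with $\Psi(\mathbf 1,\mathbf 0)\ge\Phi(\mathbf 1,\mathbf 0)$ and $\Psi\le\Phi+\epsilon$ on the diagonal. ∎

Taking $\Phi=a+b-2ab$ and $p=1/2$ gives $\alpha^*\le1/2$.

### 3.2 Hiding the Optimum outside the Kernel

In the next lemma, $s$ is the fraction taken of the part of the optimum outside the kernel. The variable $t$ is the amount taken of the algorithm's own outside units.

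**Lemma 3.** Given $\epsilon,m,p,L$, there is $C\ge1$ such that for every $L'$ there is $\eta>0$ with the following property. Let $H(w,t,s)=H_0(w,t)+sD(w,t)$ be smooth, non-negative and DR on $[0,1]^{2m}\times[0,C]\times[0,1]$. Suppose that $H_0$, $D$, $\partial_tH_0$ and their derivatives up to order two are bounded by $L'$, and that

- **(H1)** $\partial_tH\ge0$, $\ 0\le D\le L$, $\ \|\nabla_wD\|_\infty\le L$ and $|\partial_tD|\le L/\sqrt t$;
- **(H2)** $D+\epsilon^2\le\partial_tH_0$ whenever $w$ is diagonal;
- **(H3)** $H_0(\cdot,t)$ is $\eta$-balanced for every $t$.

Then for all positive rational $\mu,\mu_0$ with $\mu_0\ge\epsilon/2$ and $\mu\cdot p+\mu_0\le2$,
$$\alpha^*H(\mathbf 1,\mathbf 0,0,1)\le\max\{H_0(z,z,t):\mu\cdot z+\mu_0t\le\mu\cdot p+\mu_0\}+11\epsilon .$$

*Proof.* We turn $(s,t)$ into one more pair $(a_0,b_0)$ and apply Lemma 2.

*Step 1: removing the dependence on $s$ for large $t$.* Take a smooth non-increasing $\psi$ that equals $1$ on $[0,C/2]$ and $0$ on $[C,\infty)$, with $\psi'=O(1/C)$ and $\psi''=O(1/C^2)$. Let $\phi(t)=\int_0^t\psi$. For all $t\ge0$ define
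$$\Phi_1=H(w,\phi(t),\psi(t)s),\qquad P=\epsilon+\epsilon\bar z(1-\bar z)+\epsilon^2C\big(1-e^{-(t+s)/C}\big)(2-\bar z).$$
We have $\partial_s\partial_t\Phi_1=\psi'D+\psi^2\partial_tD\le0$. The only second derivatives of $\Phi_1$ that can be positive are
$$\partial_w\partial_t\Phi_1\le s\psi'\partial_wD=O(L/C),\qquad \partial_t^2\Phi_1\le2s\psi\psi'\partial_tD+s\psi''D=O(L/C^{3/2}).$$
Here we used (H1) and the fact that $\phi\ge C/2$ wherever $\psi'\neq0$.

The function $P$ is DR. On $t\le C$, its second derivatives involving $w$ are at most $-c$, and the others are at most $-c/C$. The constant $c>0$ depends only on $\epsilon,m,p$. Fix $C$ so large that all second derivatives of $\Phi_1+P$ are at most $-c/(2C)$ on $t\le C$.

*Step 2: making (H2) an equality.* Take a smooth $\varrho\ge0$ with $0\le\varrho'\le1$ and $\varrho(v)=v$ for $v\ge\epsilon^2$. Put $\Xi=\varrho(\partial_tH_0-D)$, $\theta(s)=\delta(1-e^{-s/\delta})$ and
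$$\Phi_2=\Phi_1+\psi(t)\,\theta(s)\,\Xi(w,\phi(t)).$$
Then $\partial_s\Phi_2=\psi\cdot(D+\theta'\Xi)$. The bracket is non-negative and non-increasing in $s$. It is also a non-decreasing function of $D$ and of $\partial_tH_0$, both of which are non-increasing in $(w,t)$. So every second derivative of $\Phi_2$ that involves $s$ is non-positive.

The other second derivatives change by at most a constant times $\delta$. Fix $\delta$ so that all second derivatives of $\Phi_2+P$ are at most $-c/(4C)$ on $t\le C$. By (H2),
$$\partial_s\Phi_2=\psi\,\partial_tH_0=\partial_t\Phi_2\qquad\text{when $s=0$ and $w$ is diagonal.}\tag{1}$$

*Step 3: changing variables.* The formula for $\Phi_2$ also makes sense for $s<0$. For a small rational $p_0$, let
$$\Phi=\Phi_2\big(w,t,s-p_0(s+t)\big)+P(w,t,s),\qquad a_0=s,\qquad b_0=\frac{p_0t}{1-p_0}.$$
On $t\le C$, this changes the values and second derivatives in $(w,t,s)$ by at most a constant times $p_0$. Fix $p_0$ so that values change by at most $\epsilon$ and second derivatives stay negative. On $t\ge C$ we have $\Phi=H_0(w,\phi(C))+P$.

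Thus $\Phi$ is non-negative and DR on $[0,1]^{2(m+1)}$. Its second derivatives are bounded independently of $\eta$, and $\Phi(\mathbf 1,\mathbf 0)\ge H(\mathbf 1,\mathbf 0,0,1)$.

Here $z_0=p_0(s+t)$, so $a_0=b_0$ means $s-p_0(s+t)=0$. At such points $\Phi=H_0(w,\phi(t))+P$, so the old pairs are $\eta$-balanced. By (1) and $\partial_sP=\partial_tP$, we have $\partial_s\Phi=\partial_t\Phi$ on the diagonal. This is exact balance for the new pair.

Apply Lemma 2, giving the new pair weight $\mu_0/p_0$. The constraint becomes $\mu\cdot z+\mu_0(s+t)\le\mu\cdot p+\mu_0$. It forces $s+t\le4/\epsilon$, and hence $P\le10\epsilon$. Since $\phi(t)\le s+t$, the claim follows. ∎

## 4 The Proposed Algorithms

We give two algorithms. Sieve secures the hypothesis $D\ge0$ of Lemma 3, up to a small error. OptDrSub calls it and attains the optimal ratio.

### 4.1 The Sieve Algorithm

The input consists of constants $\delta\in(0,1)$ and $M'\ge1$, a number $r\ge1$, and a submodular $g:2^W\to\mathbb R_+$ with $g(S)\le M'(1+|S|/r)$. The algorithm repeatedly halves the set of elements that may be harmful. Constants in this subsection depend only on $\delta$ and $M'$.

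Put $\kappa=\delta/(2M')$. For a level $j\le J$, let $i_j=\min\{j,J-j+1\}$. Let $R_j$ be the least integer with $(1-\delta)^{R_j-1}\le\delta/(4i_j^2)$, and let $Q_j=\lceil4(6/\kappa)^{R_j}\rceil$. Since $Q_j$ is polynomial in $i_j$, there is a constant $j_0$ with $Q_j\le2^j$ for all $j>j_0$.

> **Algorithm 1: Sieve**
> 1. Start from $S=\emptyset$ and scan $W$, adding $e$ whenever $g(e\mid S)\ge2M'/r$. Put $h(X)=\frac r{2M'}\,g(S\cup X)$.
> 2. Let $J\ge j_0$ be least with $|W|\le2^Jr$, and put $X_J=W\setminus S$.
> 3. For $j=J,\dots,j_0+1$: put $U_0=\emptyset$ and $U_{i+1}=\mathrm{Filter}(X_j,U_i,Q_j)$ for $i<R_j$; then put $X_{j-1}=U_{R_j}$.
> 4. Return $S\cup X_{j_0}$.
>
> **Filter$(X,U,Q)$.** Put $d(A)=|A|-h(A\mid U)$ and $T=\lceil Q^3/\kappa^2\rceil$. All elements of $X\setminus U$ start active, with load $0$. Repeat $T$ times:
> - Order the active elements by non-increasing load. Let $\xi_e$ be the marginal of $d$ along this order.
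> - Add $\min\{\xi_e,Q\}-1$ to the load of each active $e$.
> - Deactivate $e$ if $\xi_e>Q$ or its load exceeds $\kappa T$.
>
> Return $U$ together with the deactivated elements.

**Theorem 1.** Sieve is deterministic, makes $O(|W|)$ queries and returns $O(r)$ elements. Let $A$ avoid the output, with $|A|\le r$, and let $\nu\ge0$ be any weights on $A$. Then some $A^*\subseteq A$ satisfies $\nu(A\setminus A^*)\le2\delta\nu(A)$ and
$$g(A')\ge g(\emptyset)-\delta\qquad\text{for all }A'\subseteq A^*.$$

*Proof.* After Line 1 we have $2M'|S|/r\le g(S)\le M'(1+|S|/r)$, so $|S|\le r$. Hence $h$ has marginals at most $1$, and $0\le h(X)\le r+|X|$.

*One call of Filter.* Let $|X|,r\le N$, and let $U'$ be the output. The function $d$ is supermodular with non-negative marginals, and $d(A)\le|A|+h(U)$. In each round, $d(A)\le\xi(A)$ for every set $A$ of active elements, with equality for prefixes. Averaging over the rounds gives
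$$h(A\mid U)\ge-\kappa|A|\qquad\text{for all }A\subseteq X\setminus U'.\tag{2}$$

The value of $d$ on the active set starts at most at $2N$. In each round it drops by at least the total $\xi$ of the deactivated elements. So at most $2N/Q$ elements leave because $\xi_e>Q$.

Let $l_e$ be the positive part of the load. Its upper level sets are prefixes, so $\sum_{e\text{ active}}l_e(\xi_e-1)\le\kappa T\,h(U)$. Thus $\sum_el_e^2$ grows by at most $2\kappa Th(U)+Q^2N$ per round. It follows that at most $2h(U)/\kappa+N/Q$ elements leave because of their load. Altogether,
$$|U'|\le(3/\kappa)\,(|U|+r+N/Q).$$

*Size and queries.* Suppose $|X_j|\le N=2^jr$. Iterating the last bound gives
$$|X_{j-1}|\le(6/\kappa)^{R_j}(r+N/Q_j)\le N/2.$$
So the output has $O(r)$ elements. Level $j$ costs $2^jr\cdot\mathrm{poly}(J-j+1)$ queries, and these costs sum to $O(|W|)$.

*The set $A^*$.* Put $A_J=A$. Given $A_j\subseteq X_j$, let $m_i=\nu(A_j\setminus U_i)$, using the sets $U_i$ of level $j$. Choose $i<R_j$ with $m_{i+1}\ge(1-\delta)m_i$ if one exists, and $i=R_j-1$ otherwise. Put $A_{j-1}=A_j\cap U_i$, keep $P_j=A_j\setminus U_{i+1}$, and discard the rest of $A_j$.

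The discarded weight is at most $\delta\nu(A_j\setminus A_{j-1})+\delta\nu(A)/(4i_j^2)$. These amounts sum to at most $2\delta\nu(A)$. Moreover $A_{j_0}=\emptyset$, because $A$ avoids the output. Take $A^*=\bigcup_jP_j$.

The sets kept below level $j$ lie in the set $U_i$ chosen at level $j$. Add the elements of $A'\subseteq A^*$ level by level, from the bottom. By (2) and submodularity, $h(A'\mid\emptyset)\ge-\kappa r$. Therefore $g(A'\mid\emptyset)\ge g(A'\mid S)\ge-\delta$. ∎

### 4.2 The Optimal Approximation Algorithm (OptDrSub)

#### Preprocessing

The constant $B_0\ge2/\epsilon$ is fixed last.

If $B<B_0$, replace each element by $B$ copies. This gives the *set case*, in which $B=1$. If also $k<2/\epsilon$, use [12, Theorem 1.1]. It gives expected ratio $1-1/e-\epsilon>\alpha^*$ for non-negative submodular functions under a matroid of rank $k$, in time $n\,2^{\tilde O(k/\mathrm{poly}(\epsilon))}$. So assume $k\ge2/\epsilon$.

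If $B\ge B_0$, we are in the *wide case*. Let $\Delta_0=\lfloor\min\{\epsilon k/n,\,B/B_0\}\rfloor$. If $\Delta_0>1$, restrict all coordinates to multiples of $\Delta_0$ and rescale. For an optimum $o$, rounding $(1-\epsilon)o$ up to such multiples is feasible, and it keeps a $1-2\epsilon$ fraction of the value by Lemma 1(a). The rescaled bound is still at least $B_0$.

In both cases we now have $k=O_\epsilon(n)$.

**Lemma 4.** With $O(n+k)$ deterministic queries, $\mathsf{opt}$ can be estimated within an absolute constant factor.

*Proof.* In the set case, use the deterministic constant-factor, linear-query knapsack algorithm of [6].

In the wide case, maintain bounds $\Theta\le\mathsf{opt}\le\rho\Theta$. Start with $\Theta=\max\{f(0),\max_ef(\mathbf 1_e)\}$ and $\rho=k$. Put $s=\lceil\rho^{1/4}\rceil$, $\tau=\sqrt\rho\,\Theta/k$ and $b=\lfloor B/3\rfloor$. Split $E$ into $\lceil n/s\rceil$ groups of size at most $s$. Starting from $x=0$, for each group $P$ add $\mathbf 1_P$ up to $b$ times, as long as its marginal is at least $\tau$. Stop after $\lfloor k/s\rfloor$ additions, so that $x$ is feasible.

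If $f(x)\ge\tau k/(2s)$, this is a new lower bound. Otherwise the scan finished. For an optimum $o$, let $o'=o\wedge b\mathbf 1$, and let $o''$ raise each coordinate of $o'$ to the maximum in its group. Two uses of Lemma 1(a) give
$$\mathsf{opt}/6\le\tfrac23f(o')\le f(x\vee o'')\le f(x)+\tau k\le2\tau k .$$
Either way, $\rho$ drops to at most $12\rho^{3/4}$, at a cost of $O(1+(n+k)/\rho^{1/4})$ queries. Repeat until $\rho$ is below an absolute constant. The costs sum to $O(n+k)$. ∎

Scale $f$ so that $\Omega(1)\le\mathsf{opt}\le1$, and put $q=\lfloor\epsilon k\rfloor\ge\epsilon k/2$.

#### Stages and their constants

The algorithm has $1/\epsilon$ stages. A stage starts with a kernel $K\subseteq E$ satisfying $B|K|\le Mk$, for a constant $M\ge1$. Its other constants are chosen in the following order, each as large or as small as the proofs require.

1. $m=\lceil M/\epsilon\rceil$, $\gamma=1/m$ and $p_j=(j-\frac12)\gamma$. Take $C$ from Lemma 3 with $L=4/\gamma$, and put $t_{\max}=4C/\epsilon$.
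2. A large integer $\ell\ge2t_{\max}$, with $M'=M+\ell+2$ and $N=\lceil(M'+1)/\epsilon^2\rceil$.
3. A large $L'$, and $\eta\le\epsilon$ from Lemma 3.
4. A fine finite grid $\mathcal T\subset[0,1]^m\times(0,t_{\max}]$, and then a fine finite net $\mathcal N$ of distributions on $\mathcal T$.
5. A large $\Lambda$, a small step $\rho$, a large depth $T$, and finally a small accuracy $\zeta$.

For $y\in[0,1]^K$ and an integer vector $Y$ supported outside $K$ with $\|Y\|\le(\ell+2)k$, define
$$G(y,Y)=\mathbb E_\sigma F(v_\sigma+Y),\qquad v_\sigma=B\big(\sigma\mathbf 1_K+(1-3\gamma)y\big),$$
where $\sigma$ is uniform on $[\gamma,2\gamma]$. This function is non-negative and DR. Gradients of $G$ are taken in $y$.

**Lemma 5.**

(a) $G$ and $\|\nabla G\|$ are $O_\epsilon(1)$, and $\|\nabla G(y,Y)-\nabla G(y',Y)\|=O_\epsilon(\|y-y'\|_\infty)$.

If $y$ has at most $m+1$ distinct entries, each of the following costs $O_\epsilon(n)$ queries.

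(b) A *proxy* $\hat G(y,\cdot)$, which is a convex combination of $O_\epsilon(1)$ functions $f(v+\cdot)$ with $v$ supported on $K$. It satisfies $\hat G\le G+\zeta$ for all $Y$. For each fixed $Y$, it satisfies $\hat G\ge G-\zeta$ with probability at least $1-\zeta$.

(c) An estimate of $\nabla G(y,Y)$ whose $\ell_1$ error is at most $\zeta$ with probability at least $1-\zeta$.

(d) An integer vector $v$ on $K$ with $\|v\|\le B\|y\|+3\epsilon k$ and $\mathbb Ef(v+Y)\ge G(y,Y)-\zeta$.

In the wide case, (b)–(d) are deterministic and never fail.

*Proof.* By Lemma 1(b), all values involved are at most some $M''=O_\epsilon(1)$.

(a) Let $v/B\in[\gamma/2,1-\gamma/2]^K$. Lower by $\gamma B/2$ the coordinates with positive derivative. Separately, raise by $\gamma B/2$ those with negative derivative. Both resulting values are non-negative, so
$$B\sum_{e\in K}|\partial_eF(v+Y)|\le4M''/\gamma.\tag{3}$$
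If $\|y-y'\|_\infty=d\le\gamma/2$, both gradients lie coordinatewise between the two vectors obtained at $y$ by shifting the range of $\sigma$ by $\pm d$. By (3), these differ by at most $16M''d/\gamma^2$ in $\ell_1$.

*Wide case.* Let $\sigma_i=\gamma+i\gamma/Q$ for a large constant $Q$, and require $B_0\gamma\ge Q$. Then $v^i=\lfloor v_{\sigma_i}\rfloor$ lies between $v_{\sigma_{i-1}}$ and $v_{\sigma_i}$.

For (b), average $f(v^i+\cdot)$ over $i=1,\dots,Q$. By (3), the error is $O(M''/Q)$. For (d), take the best $v^i$.

For (c), average $(1-3\gamma)Bf(\mathbf 1_e\mid v^i+Y)$. Since $\partial_eF$ is non-increasing, the error in coordinate $e$ is at most
$$B\big[\partial_eF(v_\gamma+Y)-\partial_eF(v_{2\gamma}+Y)\big]/Q.$$
Summing with (3) gives an $\ell_1$ error of $O(M''/(\gamma Q))$.

*Set case.* For (b), colour $K$ uniformly at random with $Q$ colours. Give each colour an independent uniform threshold in $[0,1]$, and select $e$ if its threshold is below $v_\sigma(e)$. For the drawn colouring, let $\hat G$ be the exact expectation over $\sigma$ and the thresholds. At most $(m+2)^Q$ sets occur.

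Among all distributions with given marginals, a common threshold minimizes the expectation of a submodular function [22]. Applying this colour by colour gives $\hat G\le G$ for every $Y$.

If instead the thresholds are fixed and the colouring is random, the selections are independent. Their probabilities are the values at $v_\sigma(e)$ of the empirical distribution function of the thresholds. These converge uniformly to $v_\sigma(e)\in[\gamma,1-\gamma]$ as $Q$ grows. By Lemma 1(a), $\mathbb E(G-\hat G)\to0$, uniformly in the instance. Markov's inequality gives (b).

For (c), sample $\sigma$ and a set $R$ with independent probabilities $v_\sigma$. Average independent copies of $(1-3\gamma)X_e(R)$, where $X_e(R)=f(\mathbf 1_e\mid \mathbf 1_{R\setminus e}+Y)$. We can couple $R$ to contain two independent sets $R',R''$ of density $\gamma/2$. Then $(X_e^+(R))^2\le X_e^+(R')X_e^+(R'')$, so
$$\sum_e\sqrt{\mathbb E(X_e^+(R))^2}\le\sum_e\mathbb EX_e^+(R')=\frac2\gamma\,\mathbb E\sum_{e\in R'}X_e^+(R')\le\frac{2M''}\gamma .$$
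The last step deletes from $R'$ the elements with positive marginal. Negative parts are symmetric, using two supersets of density $1-\gamma/2$. So $Q$ samples have expected $\ell_1$ error at most $4M''/(\gamma\sqrt Q)$, and Markov's inequality gives (c).

For (d), sample $\sigma$ and apply randomized pipage rounding [20] to $v_\sigma$. This does not decrease the expected value and increases the size by at most $1$. ∎

#### Description of the algorithm

**Marks.** At the start of a stage, exactly the elements of $K$ are *marked*. The stage builds vectors called *blocks*, from units of unmarked elements. An element becomes marked once more than $B_*=\lfloor\epsilon B\rfloor$ of its units have entered blocks of the stage. So a sum of distinct blocks always fits in the box, and it is at most $B_*$ on unmarked elements.

**Building a block.** Let $\hat\Gamma$ be a convex combination of functions $f(v+\cdot)$. The procedure Greedy$(\hat\Gamma)$ starts from $V=0$. It makes one pass for each threshold $j\epsilon^2/k$, for $j=4/\epsilon^3,\dots,1$. In a pass, it adds units of each $e$ while $e$ is unmarked, $\|V\|<q$, and the marginal meets the threshold.

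The first pass cannot reach size $q$, because $\hat\Gamma(V\mid0)\le1$. Whether or not a later pass does, we end with $\hat\Gamma(V\mid 0)\ge0$ and
$$\hat\Gamma(\mathbf 1_e\mid V)\le\hat\Gamma(V\mid0)/q+\epsilon^2/k\qquad\text{for every $e$ that is still unmarked.}\tag{4}$$

**Chunks.** Put $\Delta=1$ in the set case and $\Delta=\lfloor\epsilon^2B_*/M'\rfloor$ in the wide case. For large $B_0$ we have $\Delta=\Omega_\epsilon(B)$. Each unmarked $e$ has $\lfloor(B-2B_*)/\Delta\rfloor$ *chunks*, each equal to $\Delta\mathbf 1_e$.

**Potential.** A *forecast* $x\in[0,1]^K$ splits $K$ into classes $E_1,\dots,E_m$, with $|x_e-p_j|\le\gamma/2$ on $E_j$. For $Z\subseteq K$ and $z\in[0,1]^m$, let $z^Z$ equal $z_j$ on $E_j\setminus Z$ and $0$ on $Z$. For a list $\mathcal Y$ of blocks, let $\mathcal Y_t$ be the sum of a random sublist that contains each block independently with probability $t/\ell$. For $\pi\in\mathcal N$ define
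$$\mathrm{Pot}(\mathcal Y)=\sum_{(z,t)\in\mathcal T}\pi_{z,t}\,\frac\ell t\,\mathbb E\,G(z^Z,\mathcal Y_t),\qquad \Gamma(V)=\sum_{(z,t)\in\mathcal T}\pi_{z,t}\,\mathbb E\,G(z^Z,\mathcal Y_t+V).$$

> **Algorithm 2: OptDrSub**
>
> Put $K=\emptyset$ and run Lines 1–3 a total of $1/\epsilon$ times.
> 1. For $e\in K$, let $\omega_e$ be $B/k$ plus the positive part of the estimate of $\partial_eG(0,0)$.
> 2. Explore a tree of forecasts of depth $T$, with root $0$. At a node $x$:
>    - For each $\pi\in\mathcal N$, compute $(\mathcal Y,Z)=\mathrm{LocalSearch}(x,\pi)$.
>    - Record a candidate $(z^Z,Y)$ for each result, each grid value $z$, and each sum $Y$ of a sublist of $\mathcal Y$.
>    - For each result, each $(z,t)\in\mathcal T$ and each $j$, form a *test*: estimate $\mathbb E\nabla G(z^Z,\mathcal Y_t)$, set it to zero outside $E_j\setminus Z$, and clip entry $e$ to $[-\Lambda\omega_e,\omega_e]$. The vector $(B/k)\mathbf 1_K$ is also a test.
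>    - For each test $g$, create the two children $(x_e\pm\rho g_e/\omega_e)_{e\in K}$, clipped to $[0,1]^K$.
> 3. Replace $K$ by the set $K^+$ of marked elements.
>
> Round every candidate by Lemma 5(d), trim $v+Y$ if needed, and return the best result.
>
> **LocalSearch$(x,\pi)$.** Start with $\ell$ zero blocks and $Z=\emptyset$. Repeat:
> - (a) Estimate $\nabla G(\mathbf 1,\sum\mathcal Y)$. Add to $Z$ every $e$ whose estimate is below $-\Lambda\omega_e$.
> - (b) Put $\bar v=B\mathbf 1_K+\sum\mathcal Y$. Run Sieve on the chunks, with $g(S)=f(\bar v+\sum S)$, $r=k/\Delta$ and $\delta=\epsilon^2$. Mark every element that has a returned chunk.
> - (c) For $i=1,\dots,N$, form $\hat\Gamma_i$ from $\Gamma$ using fresh proxies, and compute $V_i=\mathrm{Greedy}(\hat\Gamma_i)$.
> - (d) With fresh proxies, estimate the change in Pot from replacing one block of $\mathcal Y$ by one $V_i$. If some estimated gain is at least $\epsilon^3$, make that replacement. Otherwise return $(\mathcal Y,Z)$.

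#### Analysis

We use the following notation.

- $o$ is an optimum capped at $B-2B_*$. By Lemma 1(a), $f(o)\ge(1-2\epsilon)\mathsf{opt}$.
- $\nu$ denotes the weights of Lemma 1(d) for $o$. The weight of an element is the total weight of its units.
- $o_K$ and $o_{\rm out}$ are the parts of $o$ inside and outside $K$.
- $\beta=1+\lceil\|o_{\rm out}\|/q\rceil$, so $\beta\le4/\epsilon$.

Call a run *good* if all estimates are $\zeta$-accurate, and each $\hat\Gamma_i$ is $\zeta$-accurate at $0$ and at the vector $u_i$ defined in the next proof. In the set case, $u_i$ is determined before $\hat\Gamma_i$ is drawn.

We cut off LocalSearch at the iteration bound proved below. The number of estimates in a stage is then bounded independently of its $\zeta$. So a run is good with probability at least $1-\epsilon$, and it is always good in the wide case.

**Lemma 6.** In a good run, LocalSearch stops after $O_\epsilon(1)$ iterations, with $\omega(Z)\le\epsilon$. For its final state there is an integer vector $0\le u\le o_{\rm out}$, with $\bar v+u\le B\mathbf 1$, such that

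1. $f(o_K+u)\ge f(o)-\nu(K^+\setminus K)-2\epsilon^2$;
2. $f(u\mid\bar v)\ge-2\epsilon^2$;
3. $\Gamma(u\mid0)\le\beta\sum_{z,t}\pi_{z,t}\,\partial_t\mathbb E\,G(z^Z,\mathcal Y_t)+11\epsilon^2$.

*Proof. Termination.* By Lemma 5(a), one execution of (a) adds a set $Z'$ with $\omega(Z')\le O_\epsilon(1)/\Lambda$. Every gradient of $G$ is at most $\nabla G(0,0)$, so this lowers each value of $G$ by at most $\omega(Z')+\zeta$.

For large $\Lambda$ and small $\zeta$, step (a) thus lowers Pot by at most $\epsilon^3/4$, while a replacement raises it by at least $\epsilon^3/2$. Since Pot is bounded, the number of iterations is bounded independently of $\Lambda$ and $\zeta$. Enlarging $\Lambda$ gives $\omega(Z)\le\epsilon$.

*Claims 1 and 2.* In each iteration, consider the elements that are unmarked after (b). Split the units of $o$ on each of them into chunks and a remainder smaller than $\Delta$. Apply Theorem 1 to these chunks, with the weights $\nu$. Let $u^*$ be the sum of the chunks in $A^*$ and the remainders.

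In the set case, let $u_i$ be the restriction of $u^*$ to the elements that are unmarked before $V_i$ is built. Let $u_{N+1}$ be its restriction to those unmarked after (c). In the wide case, let every $u_i$ equal this last restriction. In both cases,
$$u_{i+1}\le u_i,\qquad u_{i+1}\le u_{N+1}+\textstyle\sum_{j>i}V_j,\tag{5}$$
and $u_{i+1}$ is supported on elements that are unmarked after $V_i$ is built.

Every $u_i$ satisfies Claim 1, by Lemma 1(d). By Theorem 1, adding its chunks to $\bar v$ loses at most $\epsilon^2$. There are no remainders in the set case. In the wide case, each coordinate involved still has room for $B_*$ units. By Lemma 1(a), the remainders then lose at most $(\Delta/B_*)M'\le\epsilon^2$. This proves Claim 2.

*Claim 3.* Consider the last iteration, and put
$$\delta_i=f(u_i)-f(u_{i+1})-f\big(V_i\,\big|\,\bar v+u_{N+1}+\textstyle\sum_{j>i}V_j\big).$$
These terms telescope, so $\sum_i\delta_i\le1+M'$. Fix $i$ with $\delta_i\le\epsilon^2$, and let $u=u_i$. Diminishing returns with (5), followed by (4), give
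$$\hat\Gamma_i(u\mid0)\le\hat\Gamma_i(u_{i+1}+V_i\mid0)+\delta_i\le\beta\,\hat\Gamma_i(V_i\mid0)+2\epsilon^2 .$$
The proxy is accurate at $0$ and at $u$. Its upper bound also holds at the adaptively chosen $V_i$. Therefore $\Gamma(u\mid0)\le\beta\,\Gamma(V_i\mid0)+3\epsilon^2$.

Finally, Pot is a submodular function of the list. Appending $V_i$ raises it by $\Gamma(V_i\mid0)$. Deleting a uniformly random block of $\mathcal Y$ lowers it on average by $\sum\pi_{z,t}\partial_t\mathbb EG(z^Z,\mathcal Y_t)$. No replacement gains more than $2\epsilon^3$, so the first quantity exceeds the second by at most $2\epsilon^3$. Since $\beta\le4/\epsilon$, Claim 3 follows. ∎

**Theorem 2.** For every $\epsilon>0$ there is $B_0$ such that OptDrSub, run with a suitable constant multiple of $\epsilon$, makes $O_\epsilon(n)$ queries and returns a feasible vector of expected value at least $(\alpha^*-\epsilon)\mathsf{opt}$. For $B\ge B_0$ it is deterministic.

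*Proof.* We find a node of the tree at which the local searches supply a function satisfying Lemma 3. Assume that the run is good. The sets $K^+\setminus K$ of different stages are disjoint, so we may fix a stage with $\nu(K^+\setminus K)\le\epsilon$.

*An accurate forecast.* Let $\bar o=\gamma\mathbf 1_K+(1-2\gamma)o_K/B$. By Lemma 5(a), $\|\omega\|\le\bar\omega$ for a constant $\bar\omega$. Take $\rho=\eta/(4\Lambda^2\bar\omega)$ and $T>4\bar\omega/(\rho\eta)$.

Suppose that a test at $x$ has $|\langle g,\bar o-x\rangle|>\eta/4$. Then one of its two children lowers $\sum_e\omega_e(x_e-\bar o_e)^2$ by at least
$$\rho\eta/2-\rho^2\Lambda^2\bar\omega=\rho\eta/4.$$
This sum starts at most at $\bar\omega$. So some explored node $x$ satisfies
$$|\langle g,\bar o-x\rangle|\le\eta/4\qquad\text{for all of its tests }g.\tag{6}$$

*The function $H$.* Fix this node. For $e\in E_j$ let $\lambda_e=p_j+\bar o_e-x_e$, which lies in $[0,1]$. For $\pi\in\mathcal N$, take $\mathcal Y,Z,u$ from Lemma 6. Let $y(a,b)$ equal $\lambda_ea_j+(1-\lambda_e)b_j$ on $E_j\setminus Z$ and $0$ on $Z$. Define
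$$H^\pi(w,t,s)=(1-s)\,\mathbb EG(y(w),\mathcal Y_{\beta t})+s\,\mathbb EG(y(w),\mathcal Y_{\beta t}+u)=H_0^\pi+sD^\pi .$$
The map $y$ is linear with non-negative coefficients, so $H^\pi$ is non-negative and DR. Also $y(z,z)=z^Z$.

The function $H^\pi$ is a polynomial of degree at most $\ell$ in $t$. By Lemma 5(a), the functions $H_0^\pi$, $D^\pi$ and $\partial_tH_0^\pi$ are bounded and have bounded Lipschitz gradients. These bounds depend only on $\epsilon,M,\ell$, and they determine $L'$.

*Towards (H1).* The function $D^\pi$ is an average of marginals of $u$. These marginals are non-increasing in $y$, and they lie in $[-2\epsilon^2,1]$ by Claim 2. Shifting the range of $\sigma$, as in Lemma 5(a), gives $\|\nabla_wD^\pi\|_\infty\le4/\gamma$.

Let $I$ be the random sublist that defines $\mathcal Y_{\beta t}$. Then $\partial_tD^\pi$ equals $\beta/\mathrm{Var}|I|$ times the covariance of the marginal with $|I|$. For $t\le C$ we have $\mathrm{Var}|I|\ge\beta t/2$. Hence $|\partial_tD^\pi|\le\sqrt{2\beta/t}\le L/\sqrt t$.

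Moreover, $H^\pi$ is concave and non-negative for $t\in[0,\ell/\beta]$. It is at most $M+2+t_{\max}$ for $t\le C$. So for large $\ell$ we have $\partial_tH^\pi\ge-\epsilon^2$ on $[0,C]$.

*Towards (H2).* By Claim 3, the $\pi$-average of $D^\pi-\partial_tH_0^\pi$ over the points $(z,z,t/\beta)$, $(z,t)\in\mathcal T$, is at most $11\epsilon^2$. Since $\mathcal N$ is fine, for every distribution on $\mathcal T$ some $H^\pi$ has average at most $12\epsilon^2$.

By the minimax theorem, a single convex combination $\bar H$ of the functions $H^\pi$ has $\bar D-\partial_t\bar H_0\le12\epsilon^2$ at all these points. Since $\mathcal T$ is fine, the bound $13\epsilon^2$ holds for all diagonal $w$ and all $t\le C$.

*Towards (H3).* On the diagonal,
$$(1-p_j)\partial_{a_j}H_0^\pi-p_j\partial_{b_j}H_0^\pi=\sum_{e\in E_j\setminus Z}(\bar o_e-x_e)\,\mathbb E\,\partial_eG(z^Z,\mathcal Y_{\beta t}).$$
This gradient lies between $\nabla G(\mathbf 1,\sum\mathcal Y)$ and $\nabla G(0,0)$. By the definitions of $\omega$ and $Z$, at a grid point its restriction to $E_j\setminus Z$ is within $3\zeta$ of the corresponding test. By (6) and the fineness of $\mathcal T$, every $H_0^\pi(\cdot,t)$ with $t\le C$ is $(\eta/2)$-balanced.

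Now take $\bar H+2\epsilon^2s+20\epsilon^2t$, and let $H$ be its tensor Bernstein polynomial in $w$ of high degree. This operation preserves non-negativity, the DR property, (H1) and the derivative bounds. It approximates values and first derivatives arbitrarily well. So $H$ satisfies all hypotheses of Lemma 3.

*The approximation ratio.* Setting the coordinates in $Z$ to zero loses at most $\omega(Z)+\zeta$. Lemma 1(a) applies to $v_\sigma$ at $y=\lambda$, with $1-\delta=(1-2\gamma)(1-3\gamma)$. Together with Claim 1, this gives
$$H^\pi(\mathbf 1,\mathbf 0,0,1)\ge G(\lambda,u)-2\epsilon\ge(1-10\gamma)f(o_K+u)-2\epsilon\ge\mathsf{opt}-O(\epsilon).$$

Put $\mu_j=B|E_j|/k+\epsilon\gamma$ and $\mu_0=\beta q/k$. Applying (6) to the test $(B/k)\mathbf 1_K$ gives $\mu\cdot p\le\|o_K\|/k+4\epsilon$. Also $\epsilon/2\le\mu_0\le\|o_{\rm out}\|/k+2\epsilon$. Hence $\mu\cdot p+\mu_0\le1+6\epsilon$.

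Lemma 3 now yields $(z,t)$ with $\mu\cdot z+\mu_0t\le1+6\epsilon$ and $H_0(z,z,t)\ge\alpha^*\mathsf{opt}-O(\epsilon)$. Since $t\le4/\epsilon$, the added term $20\epsilon^2t$ is $O(\epsilon)$. So for some $\pi$,
$$\mathbb E\,G(z^Z,\mathcal Y_{\beta t})\ge\alpha^*\mathsf{opt}-O(\epsilon).$$

Round $z$ down to the grid, losing at most $\epsilon$. Pipage rounding over the blocks gives a sublist of at most $\beta t+1$ blocks whose value is at least this expectation. This is a recorded candidate. Its rounding has size at most
$$B\|z^Z\|+3\epsilon k+(\beta t+1)q\le(1+10\epsilon)k.$$
By Lemmas 5(d) and 1(c), its trimmed version has expected value at least $\alpha^*\mathsf{opt}-O(\epsilon)$. Runs that are not good cost another $O(\epsilon)$. Since $\mathsf{opt}=\Omega(1)$, rescaling $\epsilon$ proves the ratio.

*The query complexity.* A stage makes $O_\epsilon(1)$ calls to Greedy, Sieve, trimming and the procedures of Lemma 5. Each call costs $O_\epsilon(n+k)=O_\epsilon(n)$ queries.

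The blocks of a stage contain $O_\epsilon(k)$ units, so they mark $O_\epsilon(k/(B_*+1))=O_\epsilon(k/B)$ elements. Each call of Sieve marks $O_\epsilon(k/\Delta)=O_\epsilon(k/B)$ elements. Thus the next stage again has a constant $M$, which does not depend on $B_0$. We may therefore choose $B_0$ after the constants of all $1/\epsilon$ stages. No step of the wide case uses randomness. ∎

Theorem 2 and Proposition 1 show that $\alpha^*$ is the optimal ratio for every box size $B$, in the worst case over $k$. The hard instances have $k/B=\Theta(n)$, and we claim no optimality for bounded $k/B$. The algorithms of [2, 3] and the hardness result of [4, Corollary 8.6] apply to $B=1$, so
$$2\sqrt3-3\le\chi\le\alpha^*\le\beta_*\approx0.47044 .$$

## 5 Conclusion

For non-monotone DR-submodular maximization under a size constraint, linearly many queries achieve the same ratio as subexponentially many, up to any fixed $\epsilon$. The query count does not depend on $k$ or $B$, and on wide lattices no randomness is needed.

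Two problems remain open. For bounded $B$, we do not know how to remove randomness while keeping the query count linear. Also, both $B_0$ and the query constant have a tower-type dependence on $1/\epsilon$, and a practical algorithm would need that dependence to be polynomial.
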